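\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{algo}{Algorithm 1}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\spect}{\mathcal S}
\newcommand{\ft}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathsf e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title[Gabor phase retrieval via effective resistance]{Optimal Gabor phase retrieval under random noise via effective resistance}
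\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately $f\in L^2(\R)$ can be recovered, up to a global phase, from lattice samples of its Gabor spectrogram which carry independent Gaussian or Poisson noise. Known guarantees treat the noise as adversarial and are governed by a spectral gap. We prove upper and lower bounds which show that, for random noise, the relevant quantity is the effective resistance of a network attached to the spectrogram. For spectrograms that fill a $T\times W$ rectangle, $T\ge W$, sampled with a small mesh size $s$ at noise level $\sigma$, the minimax relative mean square error is of order
$$\min\{1,\ \sigma^2s^2(T/W+\log W)\}.$$
On a square of area $N$ the critical value of $\sigma s$ is thus $(\log N)^{-1/2}$, whereas adversarial noise of order $N^{-1/2}$ already rules out recovery. In the Poisson model, the necessary and sufficient number of photons is of order $N\log N$. The optimal rate is attained by local computations followed by one sparse linear system. The main ingredient is an estimator of the logarithm of the spectrogram with exponentially small bias and variance of optimal order.
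\end{abstract}

\maketitle

\section{Introduction}

In diffraction imaging, audio processing and quantum optics, the recorded data are often squared moduli of a linear transform of the object of interest. A basic example is the Gabor transform
$$
\G f(x,y)=\langle f,\pi(x,y)\varphi\rangle=2^{1/4}\int_\R f(t)e^{-\pi(t-x)^2}e^{-2\pi iyt}\,dt,
$$
where $\pi(x,y)\varphi$ is a time-frequency shift of the normalized Gaussian. One observes the spectrogram $\spect f=|\G f|^2$ on a finite set $\Omega\subseteq s\Z^2$ and seeks $f$ up to a unimodular constant. Real observations are corrupted by detector noise or photon noise. This paper asks how much of such noise can be tolerated, and what the smallest possible reconstruction error is.

\subsection{Aim of this paper \& related results}

No lattice of samples determines every $f\in L^2(\R)$ \cite{AW}, although suitable uniformly discrete sets do \cite{DGLT}. Stability depends on how well the spectrogram is connected \cite{ADGY}. Grohs and Rathmair quantified this by Cheeger and Poincar\'e constants and by graph Laplacians \cite{GR1,GR2}; see \cite{APTW,FG,BDPTR} for recent developments. In \cite{ABSW} the low eigenfunctions of a weighted Laplacian are identified as the unstable directions. Reconstruction methods with error bounds are available for Gaussian shift-invariant spaces \cite{GL} and for related spectrogram models \cite{PMVI,IPSV}.

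Our starting point is the work of Jaming and Rathmair \cite{JR}, who reconstruct general signals by solving two semidefinite programs. Consider a region of area $N$ and normalize $\spect f\le1$. If every sample is correct up to an error $\epsilon\lesssim N^{-2}$, and $s\lesssim(\log(1/\epsilon))^{-1/2}$, they bound the reconstruction error in terms of $\epsilon^{1/4}$ and the spectral gap $\lambda_2$ of a vertex-weighted graph. For worst-case errors a polynomial restriction of this kind is unavoidable: on a square, perturbations of order $N^{-1/2}$ defeat every method (Remark \ref{rem:adv}). The experiments in \cite{JR}, however, use independent random noise, and a worst-case analysis cannot see its cancellations.

For random noise, minimax rates are known when the measurement vectors are themselves random; see \cite{HLN} and its references. We are not aware of such a result for the Gabor transform. The closest statistical work concerns synchronization, where one is \emph{given} independent unbiased measurements of differences along the edges of a graph. There the least squares error is an effective resistance \cite{BH}. Its logarithmic growth on planar grids is classical in wavefront sensing \cite{Fr}, and Abbe et al.\ \cite{AMMSS} proved an impossibility result of Mermin--Wagner type for phases on $\Z^2$. A spectrogram supplies no measurements of this kind. Relative phases depend on it through a nonlinear and ill-posed operation, and any bias in their estimation adds up along the region.

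\subsection{Contribution}

We attach an electrical network to an envelope of the spectrogram and prove the following.
\begin{itemize}
\item On any simply connected region filled by the spectrogram, and up to a noise level of order $(\log N)^{-1/2}$, an explicit estimator has mean square error bounded by the effective resistance (Theorem \ref{thm:upper}). In spectral terms, the error is governed by $\sum_{k\ge2}1/\lambda_k$, not by $N/\lambda_2$. On a square these are of order $N\log N$ and $N^2$.
\item Effective resistance also bounds the error of every estimator from below (Theorem \ref{thm:lower}). On rectangles the two bounds determine the minimax risk, up to constants, at every noise level (Theorem \ref{thm:rect}).
\item Theorem \ref{thm:upper} uses a logarithmically fine mesh, as does \cite{JR}. For Gaussian noise, the same bound holds on a fixed lattice if the spectrogram also fills a logarithmic margin (Theorem \ref{thm:fixed}).
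\end{itemize}
In particular, on a square, $O(N\log N)$ samples give a small relative error at a noise level $\sigma$ that does not depend on $N$.

\subsection{Main ideas}

\subsubsection*{Phases from the logarithm}
Away from the zeros of $\G f$, phase increments are linear functionals of $\log\spect f$. This relation also underlies the numerical method of \cite{PBS}. Inserting a smoothed version of the data into the logarithm creates a bias comparable to the variance. To reach the optimal threshold, the bias has to be exponentially small in the reciprocal of the variance.

\subsubsection*{Removing the bias}
Polynomials in the samples can be estimated without bias, a standard device in functional estimation \cite{LNS,CL}. We need degree about $\log N$ and bandwidth about $\sqrt{\log N}$, and at the critical noise level we cannot afford both in the same monomial. We therefore give a factor of frequency $\xi$ a weight proportional to $|\xi|^2$, and truncate the logarithmic series by total weight. The resulting variance bound is a geometric series with ratio $C\sigma^2s^2\log N$, which is the quantity appearing in the lower bound.

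\subsubsection*{Fixed lattices}
We iterate local versions of the two operations of \cite{JR}, holomorphic extension and rank-one completion, in such a way that the result depends holomorphically on the data. Following an idea of Stefanski \cite{St}, we add imaginary noise to the data. The mean value property then removes the bias.

\subsection{Outline}
Section \ref{sec:results} presents the algorithm and the theorems, and Section \ref{sec:prelim} collects tools. Section \ref{sec:log} constructs the estimator of the logarithm. Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:fixed} prove Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:fixed}.

\section{Algorithm and Results}\label{sec:results}

\subsection{Signals, noise and the associated network}

We identify $(x,y)$ with $z=x-iy$ and multiply $\G f$ by $e^{\pi ixy}$, which changes neither spectrograms nor distances. Then $\G f(z)e^{\pi|z|^2/2}$ is entire, being the Bargmann transform of $f$, and $\G:L^2(\R)\to L^2(\C)$ is an isometry \cite{Gr}.

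Let $\Lambda\subseteq\Z^2$ be finite, with $N=|\Lambda|\ge2$. Put $Q_a=a+[-\frac12,\frac12)^2$ and $D=\bigcup_{a\in\Lambda}Q_a$. We call $\Lambda$ \emph{simply connected} if its nearest neighbor graph is connected and its cycles are generated by the unit squares with all four corners in $\Lambda$. An \emph{envelope} is a function $m:\C\to(0,\infty)$ with $m(z)\le e^{|z-w|}m(w)$ for all $z,w$.

\begin{definition}[Signal class]
For $0<\gamma\le\frac12$, the class $\mathcal C=\mathcal C(m,\Lambda,\gamma)$ consists of all $f\in L^2(\R)$ with
$$|\G f|\le m\ \text{ on }\C,\qquad \|\G f\|_{L^2(Q_a)}\ge\gamma\, m(a)\ \text{ for }a\in\Lambda.$$
\end{definition}

Note that $\G f$ may have zeros in every cell. We observe independent random variables $y_\omega$, $\omega\in\Omega\subseteq s\Z^2$, according to one of two models:
$$
\text{(G)}\quad y_\omega\sim\mathcal N(\spect f(\omega),\sigma^2),\qquad\qquad
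\text{(P)}\quad \sigma^{-2}y_\omega\sim\operatorname{Poisson}(\sigma^{-2}\spect f(\omega)).
$$
Let $\nu=2$ in model (G) and $\nu=1$ in model (P). The relative noise level of the cell $Q_a$ is
$$\eps_a=\sigma s\,m(a)^{-\nu},\qquad a\in\Z^2.$$

\begin{definition}[Associated network]
Give the edge $\ee=(a,b)$ of $\Z^2$ the resistance $r_\ee=\eps_a\eps_b$, and write $du(\ee)=u_b-u_a$. Let $\mathcal E(u)=\sum_\ee|du(\ee)|^2/r_\ee$, summed over the edges of $\Lambda$. The \emph{effective resistance} is
$$R(a,b)=\sup\{|u_b-u_a|^2:\ \mathcal E(u)\le1\}.$$
Summing over all edges of $\Z^2$ defines $\mathcal E_\infty$ and $R_\infty\le R$ in the same way.
\end{definition}

We use the vertex weights $\alpha_a=m(a)^2$, with $|\alpha|=\sum_{a\in\Lambda}\alpha_a$. Errors are measured on $D$, or on a pair of distinct cells, by the pseudometrics
\begin{align*}
d(H,H')&=\min_{\vartheta\in\R}\|H-e^{i\vartheta}H'\|_{L^2(D)},\\
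d_{ab}(H,H')&=\min_{\vartheta\in\R}\Big(\sum_{v\in\{a,b\}}\alpha_v^{-1}\|H-e^{i\vartheta}H'\|^2_{L^2(Q_v)}\Big)^{1/2}.
\end{align*}

\subsection{The reconstruction scheme}

Define entire functions $F_a$ by
\begin{equation}\label{eq:Fa}
\G f(a+w)=m(a)\,F_a(w)\,e^{i\pi\Im(\bar aw)-\pi|w|^2/2}.
\end{equation}
The scheme estimates each $F_a$ up to a phase $\phi_a$ and then aligns these phases.

\begin{algo}
The parameters are $m,\Lambda,\gamma,\sigma,s$, and the input is $y\in\R^\Omega$.

\emph{Step 1.} Split $y$ into independent vectors $y',y''$ which follow the same model with $2\sigma^2$ in place of $\sigma^2$. In (G), take $y\pm\sigma\xi$ with an independent standard Gaussian vector $\xi$. In (P), assign each count to $y'$ or $y''$ by a fair coin.

\emph{Step 2.} From $y'$ compute rough phase differences $\tilde\theta_\ee$ on the edges of $\Lambda$. Using also $y''$, compute refined phase differences $\hat\theta_\ee$ and local estimates $\hat F_a$ on $Q_0$. The formulas are given in Sections \ref{sec:log} and \ref{sec:upper}.

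\emph{Step 3.} Round the circulation of $\tilde\theta$ around each unit square to the nearest multiple of $2\pi$. Choose integers $n_\ee$ such that $2\pi n$ has these rounded circulations. Let $\hat\phi\in\R^\Lambda$ minimize
$$\sum_\ee r_\ee^{-1}\big(d\hat\phi(\ee)-\hat\theta_\ee+2\pi n_\ee\big)^2 .$$

\emph{Step 4.} Define $H$ on $Q_a$ by the right hand side of \eqref{eq:Fa}, with $e^{i\hat\phi_a}\hat F_a$ in place of $F_a$, and project each value $H(z)$ onto the disk of radius $m(z)$ about $0$. If any step is undefined, put $H=0$. Return $H$ and $f_*=\G^*(H1_D)$.
\end{algo}

Since $\G^*$ is a contraction with $\G^*\G=I$, an estimate for $H$ yields one for $f_*$:
$$\min_\vartheta\|f_*-e^{i\vartheta}f\|_{L^2(\R)}^2\le d(H,\G f)^2+\|\G f\|^2_{L^2(\C\setminus D)}.$$

\subsection{Accuracy of the reconstruction}

Let $\eps_-$ and $\eps_+$ be the minimum and the maximum of $\eps_a$ over $\Lambda$, and set $L=\log(N+1/\eps_-)$. For a large constant $K$ we impose the noise condition
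\begin{equation}\label{eq:noise}
\eps_+^2L\le1/K
\end{equation}
and the sampling conditions
\begin{equation}\label{eq:sampling}
s^2L\le1/K,\qquad \Omega\supseteq\Omega_a:=\{\omega\in s\Z^2:|\omega-a|^2\le KL\}\quad(a\in\Lambda).
\end{equation}
The first main result is the following.

\begin{theorem}\label{thm:upper}
There are constants $K,C$, depending only on $\gamma$ and bounded by a fixed power of $1/\gamma$, with the following property. Let $\Lambda$ be simply connected and assume \eqref{eq:noise} and \eqref{eq:sampling}. Then, in both noise models and for every $f\in\mathcal C$, the output of Algorithm 1 satisfies
\begin{align}
\E\,d_{ab}(H,\G f)^2&\le C\,R(a,b)\qquad\text{for all distinct }a,b\in\Lambda,\label{eq:up1}\\
\E\,d(H,\G f)^2&\le\frac C{|\alpha|}\sum_{a,b\in\Lambda}\alpha_a\alpha_bR(a,b).\label{eq:up2}
\end{align}
\end{theorem}

\begin{remark}[Resistance and spectral gap]
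Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of the form $\sigma^2s^2\mathcal E$ on $\ell^2(\Lambda,\alpha)$. In model (G) these are the eigenvalues of the vertex-weighted Laplacian used in \cite{JR}, here formed on $\Lambda$ with the weights $m^2$. For orthonormal eigenvectors $u_k$ we have $R(a,b)=\sigma^2s^2\sum_{k\ge2}|u_k(a)-u_k(b)|^2/\lambda_k$, and hence
\begin{equation}\label{eq:trace}
\frac1{2|\alpha|}\sum_{a,b\in\Lambda}\alpha_a\alpha_bR(a,b)=\sigma^2s^2\sum_{k=2}^N\frac1{\lambda_k}.
\end{equation}
\end{remark}

\subsection{Optimality}

The lower bound holds near the spectrogram of any signal that lies in $\mathcal C$ with some room to spare. Estimators may be randomized, and $\Lambda$ need not be simply connected.

\begin{theorem}\label{thm:lower}
Let $s\le1$, let $\Omega\subseteq s\Z^2$ be any finite set, and assume $\eps_+^2\log N\le1$. Let $f_0\in L^2(\R)$ satisfy
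\begin{equation}\label{eq:f0}
|\G f_0|\le m/10,\qquad\|\G f_0\|_{L^2(Q_a)}\ge2\gamma\,m(a)\quad(a\in\Lambda).
\end{equation}
In either noise model there is a random signal $f\in\mathcal C$, with $\big||\G f|-|\G f_0|\big|\le\gamma m(a)$ on $Q_a$ for all $a\in\Lambda$, such that every estimator $H$ satisfies
\begin{align}
\E\,d_{ab}(H,\G f)^2&\ge c\min\{1,R_\infty(a,b)\}\qquad\text{for all distinct }a,b\in\Lambda,\label{eq:low1}\\
\E\,d(H,\G f)^2&\ge\frac c{|\alpha|}\sum_{a,b\in\Lambda}\alpha_a\alpha_b\min\{1,R_\infty(a,b)\}.\label{eq:low2}
\end{align}
Here $c>0$ depends only on $\gamma$. A signal $f_0$ as in \eqref{eq:f0} exists whenever $m\in L^2(\C)$ and $\gamma\le\gamma_0$, where $\gamma_0>0$ is absolute.
\end{theorem}

Thus Algorithm 1 is optimal up to a constant whenever $R_\infty$ and $R$ are comparable, that is, whenever the network offers no substantial shortcut outside $\Lambda$. For rectangles we obtain a complete answer.

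\begin{theorem}\label{thm:rect}
Let $\Lambda=\{1,\dots,T\}\times\{1,\dots,W\}$ with $T\ge W\ge2$, let $m=e^{-\dist(\cdot,D)}$ and let $\gamma\le\gamma_0$. Let $\sigma>0$ be arbitrary and assume \eqref{eq:sampling}. In both noise models,
$$
\inf_H\ \sup_{f\in\mathcal C}\ \frac1N\,\E\,d(H,\G f)^2\ \asymp\ \min\Big\{1,\ \sigma^2s^2\Big(\frac TW+\log W\Big)\Big\},
$$
with implied constants depending only on $\gamma$.
\end{theorem}

Since $\|\G f\|^2_{L^2(D)}\asymp N$, the left hand side is a relative error. We deduce the theorem at once from the two preceding ones.

\begin{proof}
Put $\eps=\sigma s$ and $\Gamma=T/W+\log W$, and note that $\Gamma\ge\log T\ge\frac12\log N$.

If \eqref{eq:noise} fails, then $L\le\log N+1/\eps$ gives $\eps^2\Gamma\ge c$, and $H=0$ attains the upper bound. Otherwise we use \eqref{eq:up2} and \eqref{eq:trace}. The eigenvalues of the grid are $4\sin^2\frac{\pi i}{2T}+4\sin^2\frac{\pi j}{2W}$ for $0\le i<T$, $0\le j<W$. Therefore
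$$\sum_{k\ge2}\frac1{\lambda_k}\le CT^2+C\sum_{j=1}^{W-1}\Big(\frac{W^2}{j^2}+\frac{TW}j\Big)\le CN\Gamma.$$

For the lower bound, extend $u\in\R^\Lambda$ to $\Z^2$ by composing with the nearest point map onto $\Lambda$. The edges mapped onto a given edge of $\Lambda$ form a single row or column, along which the conductances $1/r_\ee$ decay geometrically. So $\mathcal E_\infty(u)\le C\mathcal E(u)$, and $R_\infty\ge cR$. A fixed proportion of all pairs $a,b$ have horizontal distance at least $T/2$. For these pairs the test functions $\Re z$ and $\log(1+|z-a|)$ give $R(a,b)\ge c\eps^2T/W$ and $R(a,b)\ge c\eps^2\log T$. If $\eps^2\log N\le1$, the claim now follows from \eqref{eq:low2}. At $\eps^2\log N=1$ the bound obtained is a positive constant. It persists for larger $\sigma$, because noisier data can be simulated by adding Gaussian noise or by thinning the counts.
\end{proof}

\begin{remark}[Number of samples and of photons]
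Consider large squares and a small target $\delta^2$ for the relative mean square error. For $\sigma\ge1$ the first condition in \eqref{eq:sampling} follows from \eqref{eq:noise}, and the necessary and sufficient number of lattice samples is of order $\sigma^2\delta^{-2}N\log N$. In model (P) the expected total count is of order $N/(\sigma s)^2$. The necessary and sufficient number of photons is therefore of order $\delta^{-2}N\log N$.
\end{remark}

\begin{remark}[Random signals]
Let $\Lambda$ be a square and $f=c\sum_{a\in\Lambda}\zeta_a\pi(a)\varphi$, with independent $\zeta_a$ uniform on the unit disk, as in the experiments of \cite{JR}. For a small absolute $c$ we have $|\G f|\le e^{-\dist(\cdot,D)}$. Fix $k$, and condition on all coefficients except $k$ consecutive ones that include $\zeta_a$. The Gabor transforms of these $k$ atoms are linearly independent on $Q_a$, so $\Prob(\|\G f\|_{L^2(Q_a)}<\gamma)\le C_k\gamma^{2k}$. Hence $f\in\mathcal C$ with $\gamma=N^{-1/k}$, with probability tending to one. The constants in Theorem \ref{thm:upper} are polynomial in $1/\gamma$, and $k$ is arbitrary. For any fixed $\sigma$ and $\delta>0$, the relative error from $O(N^{1+\delta})$ samples, with $s^2=N^{-\delta}$, thus tends to zero in probability.
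\end{remark}

\subsection{Reconstruction from a fixed lattice}

\begin{theorem}\label{thm:fixed}
There are $K,C$ depending only on $\gamma$ with the following property. Consider model \textup{(G)} with $m\equiv1$. Let $\Lambda$ be simply connected, let $s\le1/K$, and assume \eqref{eq:noise}. Put $\Lambda^+=\{a\in\Z^2:\dist(a,\Lambda)\le KL\}$ and suppose that $\Omega\supseteq s\Z^2\cap Q_a$ for all $a\in\Lambda^+$. If Step 2 is carried out as in Section \ref{sec:fixed}, then \eqref{eq:up1} and \eqref{eq:up2} hold for all $f\in\mathcal C(1,\Lambda^+,\gamma)$.
\end{theorem}

On a square, a lattice independent of $N$ and $\sigma$ therefore gives the relative mean square error $O(\sigma^2s^2\log N)$. This is again sharp. Indeed, apply \eqref{eq:low1} on $\Lambda^+$ with the envelope $e^{-\dist(\cdot,\Lambda^+)}\le1$. The test function $\log(1+\min\{|z-a|,|b-a|\})$ gives $R_\infty(a,b)\ge c\sigma^2s^2\log(1+|a-b|)$, and it remains to sum over $a,b\in\Lambda$.

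\begin{remark}[Scope]
The estimators use knowledge of $m,\Lambda,\gamma$ and of the noise law, and we regard integrals as computed exactly. We do not treat other noise distributions. A region with large holes is covered only through its simply connected subsets.
\end{remark}

\section{Terminology and Prerequisites}\label{sec:prelim}

\subsection{General notation}
The letters $c,C$ denote positive constants that depend only on $\gamma$. They never depend on $K$, which is chosen last. In Sections \ref{sec:prelim}--\ref{sec:upper}, every $C$ and $1/c$, and every lower bound required of $K$, is at most a fixed power of $1/\gamma$. Each edge carries a fixed orientation. The Fourier transform on $\R^n$ is $\ft u(\xi)=\int u(w)e^{-2\pi i\xi\cdot w}dw$. We write $S=(\spect f(\omega))_{\omega\in\Omega}$ and $v_\omega=\Var y'_\omega=\Var y''_\omega$. For $f\in\mathcal C$,
\begin{equation}\label{eq:v}
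s\sqrt{v_\omega}/\alpha_a\le\sqrt2\,\eps_ae^{|\omega-a|}.
\end{equation}
We also use that $N\le e^L$ and $\eps_-\ge e^{-L}$.

\subsection{Time frequency analysis}
Let $f\in\mathcal C$ and $a\in\Lambda$. By \eqref{eq:Fa},
\begin{equation}\label{eq:growth}
|F_a(w)|\le e^{|w|+\pi|w|^2/2},\qquad\max_{\overline{Q_0}}|F_a|\ge\gamma.
\end{equation}
With $g(w)=e^{-\pi|w|^2}$, we define the localized spectrogram
$$u_a(w)=\alpha_a^{-1}\spect f(a+w)g(w)=|F_a(w)|^2e^{-2\pi|w|^2}.$$
We write $F^\dagger(w)=\overline{F(\bar w)}$. The next lemma is a weighted variant of the estimate for Gaussian cut-offs in \cite{JR}.

\begin{lemma}\label{lem:fourier}
With an absolute constant, $|\ft u_a(\xi)|\le Ce^{-|\xi|^2}$. In particular $|\nabla u_a|\le C$.
\end{lemma}

\begin{proof}
The function $u_a$ extends to $\zeta=p+iq\in\C^2$ as the entire function
$$F_a(\zeta_1+i\zeta_2)F_a^\dagger(\zeta_1-i\zeta_2)e^{-2\pi(\zeta_1^2+\zeta_2^2)}.$$
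By \eqref{eq:growth}, its modulus is at most $\exp(2|p|-\pi|p|^2+2|q|+3\pi|q|^2)$. Shifting the Fourier integral to $q=-\xi/3$ gives $|\ft u_a(\xi)|\le C\exp(\frac23|\xi|-\frac\pi3|\xi|^2)$, and $\pi/3>1$.
\end{proof}

\begin{lemma}\label{lem:circle}
There is $\beta\in(0,1)$, a fixed power of $\gamma$, such that each $u_a$ is at least $4\beta$ on some circle $|w|=\rho$ with $1\le\rho\le\frac32$.
\end{lemma}

\begin{proof}
We use the following case of Cartan's minimum modulus theorem \cite[Ch.~I, Thm.~11]{Le}. If $G$ is entire, $G(0)=1$ and $|G|\le M$ on $|w|\le6e$, then $|G|\ge M^{-A}$ on $|w|\le3$ outside a family of disks whose radii sum to at most $\frac15$. Here $A$ is absolute. Apply this to $G=F_a(p+\cdot)/F_a(p)$, where $p\in\overline{Q_0}$ and $|F_a(p)|\ge\gamma$. By \eqref{eq:growth}, $M$ is an absolute multiple of $1/\gamma$. The exceptional disks exclude a set of radii $\rho$ of measure at most $\frac25<\frac12$.
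\end{proof}

\subsection{Unbiased estimation of polynomials}
The following is the classical Hermite, respectively Charlier, expansion.

\begin{lemma}\label{lem:wick}
There is a linear map $p\mapsto p^\sharp$ on polynomials on $\R^\Omega$, independent of $S$, such that $\E\,p^\sharp(y'')=p(S)$ and
$$\Var p^\sharp(y'')=\sum_{k\ge1}\frac1{k!}\sum_{\omega_1,\dots,\omega_k\in\Omega}v_{\omega_1}\cdots v_{\omega_k}\,|\partial_{\omega_1}\cdots\partial_{\omega_k}p(S)|^2.$$
\end{lemma}

\begin{proof}
For small $t\in\R^\Omega$, let $E_t(y)=\prod_\omega e^{t_\omega y_\omega-\sigma^2t_\omega^2}$ in model (G), and $E_t(y)=\prod_\omega(1+2\sigma^2t_\omega)^{y_\omega/(2\sigma^2)}$ in model (P). In both cases
$$\E\,E_t(y'')E_{t'}(y'')=e^{t\cdot S}e^{t'\cdot S}\exp\Big(\sum_\omega v_\omega t_\omega t'_\omega\Big).$$
Set $p^\sharp=p(\partial_t)E_t|_{t=0}$. Taking $t'=0$ gives the mean. For the second moment, expand the last exponential and apply $p(\partial_t)\bar p(\partial_{t'})$, using that $p(\partial_t)(t^\mu e^{t\cdot S})|_{t=0}=\partial^\mu p(S)$ for every multi-index $\mu$.
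\end{proof}

\subsection{Synchronization on networks}
The next lemma specifies what Step 2 has to deliver. Its core is the relation between least squares and electrical currents \cite{BH}.

\begin{lemma}\label{lem:sync}
Condition on $y'$. Suppose there are deterministic real numbers $\phi_a$ and $\theta_\ee\equiv d\phi(\ee)\pmod{2\pi}$ such that
\begin{enumerate}
\item[(A1)] $|\tilde\theta_\ee-\theta_\ee|<\pi/4$ for all edges $\ee$;
\item[(A2)] $\E\|\hat F_a-e^{-i\phi_a}F_a\|^2_{L^2(Q_0)}\le C\eps_a^2$ for all $a\in\Lambda$;
\item[(A3)] $\E\big|\sum_\ee I_\ee(\hat\theta_\ee-\theta_\ee)\big|^2\le C\sum_\ee r_\ee I_\ee^2$ for all real vectors $I$.
\end{enumerate}
Then \eqref{eq:up1} and \eqref{eq:up2} hold conditionally on $y'$. Moreover, an exceptional event of probability at most $C\eps_-^2$ affects only the constants in these two bounds.
\end{lemma}

\begin{proof}
The circulations of $\theta$ lie in $2\pi\Z$. By (A1), Step 3 finds them correctly on all unit squares. An admissible $n$ exists, for instance $(\theta-d\phi)/2\pi$. For any admissible $n$, simple connectivity shows that $\theta-2\pi n$ is a gradient. After changing each $\phi_a$ by a multiple of $2\pi$, we have $\theta-2\pi n=d\phi$.

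Put $\vartheta=\hat\phi-\phi$. By the normal equations, $d\vartheta-(\hat\theta-\theta)$ is orthogonal to $r^{-1}du$ for every $u\in\R^\Lambda$. The unit current $I$ from $a$ to $b$ has this form, and $\sum r_\ee I_\ee^2=R(a,b)$. Hence
$$\vartheta_b-\vartheta_a=\sum_\ee I_\ee\,d\vartheta(\ee)=\sum_\ee I_\ee(\hat\theta_\ee-\theta_\ee),\qquad\E|\vartheta_b-\vartheta_a|^2\le CR(a,b).$$
The projection in Step 4 can only reduce errors, so (A2) gives
$$\E\|H-e^{i\vartheta_b}\G f\|^2_{L^2(Q_a)}\le C\alpha_a\big(\eps_a^2+R(a,b)\big),\qquad a,b\in\Lambda.$$
Testing with indicators of single vertices shows that $R(a,b)\ge c(\eps_a^2+\eps_b^2)$ for $a\ne b$. This proves \eqref{eq:up1}. For \eqref{eq:up2}, sum over $a$ and average over $b$ with weights $\alpha_b/|\alpha|$. The diagonal terms satisfy $\alpha_a^2\eps_a^2\le C\alpha_a\alpha_{a'}R(a,a')$ for a neighbor $a'$ of $a$.

Finally, $|H|\le m$ always, so $d_{ab}^2\le C$ and $d^2\le C|\alpha|$. The right hand sides of \eqref{eq:up1} and \eqref{eq:up2} are at least $c\eps_-^2$ and $c\eps_-^2|\alpha|$, which gives the last assertion.
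\end{proof}

\section{Estimating the logarithm of the spectrogram}\label{sec:log}

In this section $f\in\mathcal C$, and \eqref{eq:noise} and \eqref{eq:sampling} hold. Let $0<\eta\le\beta/6$ be a constant depending only on $\gamma$. It will be fixed in Section \ref{sec:upper}.

\subsection{Frequency decomposition}
Choose $J$ with $3L\le2^J<6L$, and put $\ell=2^{J+1}$. For a constant $n_0\ge1$ let
$$B_0=\{|\xi|^2\le n_0\},\qquad B_j=\{2^{j-1}n_0<|\xi|^2\le2^jn_0\}\quad(1\le j\le J).$$
The kernels $\kappa_j=\ft^{-1}1_{B_j}$ are real and even. For $x\in\R^\Omega$ define
\begin{align*}
\ft_ax(\xi)&=\frac{s^2}{\alpha_a}\sum_{\omega\in\Omega_a}x_\omega\,g(\omega-a)\,e^{-2\pi i\xi\cdot(\omega-a)},\\
P_{a,j}x(w)&=\int_{B_j}\ft_ax(\xi)e^{2\pi i\xi\cdot w}d\xi=\frac{s^2}{\alpha_a}\sum_{\omega\in\Omega_a}x_\omega\,g(\omega-a)\,\kappa_j(\omega-a-w).
\end{align*}
We require $K\ge24n_0$. Then $2^Jn_0\le KL/4\le1/(4s^2)$, so all $B_j$ lie in the disk $|\xi|\le1/(2s)$.

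\begin{lemma}\label{lem:blocks}
For a suitable $n_0=O(\log(1/\eta))$,
$$\Big\|u_a-\sum_{i\le j}P_{a,i}S\Big\|_\infty\le\eta\,16^{-2^j}\quad(0\le j\le J),\qquad\sum_{j=1}^J2^{2^j}\|P_{a,j}S\|_\infty\le\eta.$$
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Let $|\xi|\le1/(2s)$. Poisson summation, Lemma \ref{lem:fourier} and the bound $u_a(w)\le e^{2|w|-\pi|w|^2}$ give
$$|\ft_aS(\xi)-\ft u_a(\xi)|\le C\sum_{k\in\Z^2\setminus\{0\}}e^{-|k|^2/(4s^2)}+Ce^{-KL}\le Ce^{-KL/4}.$$
Integrate this over $|\xi|^2\le2^jn_0$ and use Lemma \ref{lem:fourier} on the complement. The first norm in the statement is then at most $C2^jn_0e^{-2^jn_0}$, which proves the first claim for large $n_0$. Taking differences gives $\|P_{a,j}S\|_\infty\le2\eta4^{-2^j}$ for $j\ge1$, and the second claim follows.
\end{proof}

\subsection{A preliminary estimate}
Put $\tilde u_a=P_{a,0}y'$. Let $\mathcal A$ be the event that $\|\tilde u_a-P_{a,0}S\|_\infty\le\eta$ for all $a\in\Lambda$.

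\begin{lemma}\label{lem:pilot}
For $K$ large, $\Prob(\mathcal A^c)\le\eps_-^2$.
\end{lemma}

\begin{proof}
Write $Z(\xi)=\ft_a(y'-S)(\xi)=\sum b_\omega(y'_\omega-S_\omega)$. By \eqref{eq:v}, $\sum v_\omega|b_\omega|^2\le C\eps_a^2$. In model (P) we also have $2\sigma^2|b_\omega|\le2\eps_a^2$. The Gaussian and Poisson moment generating functions, applied to $\pm\Re Z$ and $\pm\Im Z$, give
$$\E e^{t|Z(\xi)|}\le4e^{Ct^2\eps_a^2},\qquad0\le t\le1/(3\eps_a^2).$$
By Jensen's inequality, the same bound holds for the average of $|Z|$ over $B_0$. Markov's inequality with $t=c/\eps_a^2$ yields $\Prob(\int_{B_0}|Z|>\eta)\le4e^{-c/\eps_a^2}$. Thus $\Prob(\mathcal A^c)\le4Ne^{-cKL}\le e^{-2L}$.
\end{proof}

For the rest of this section and in Section \ref{sec:upper}, we condition on $y'$ and assume that $\mathcal A$ occurs. Then $\|\tilde u_a-u_a\|_\infty\le2\eta\le\beta/3$. Let $\rho_a$ be the smallest radius in $[1,\frac32]$ that maximizes $\min_{|w|=\rho}\tilde u_a$. By Lemma \ref{lem:circle}, $u_a\ge3\beta$ on this circle. By Lemma \ref{lem:fourier} there is an absolute $c_0\in(0,\frac12)$ such that
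\begin{equation}\label{eq:annulus}
u_a\ge2\beta\quad\text{and}\quad\tilde u_a\ge\beta\qquad\text{on }A_a=\{w:\ ||w|-\rho_a|\le c_0\beta\}.
\end{equation}

\subsection{The weighted expansion}
For $G$ holomorphic near $\tau=0$, let $[G]_n$ be the sum of its Taylor coefficients of order at most $n$, with $[G]_n=0$ for $n<0$. If $G$ is holomorphic and bounded by $M$ on $|\tau|\le2$, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
|[G]_n|\le2M,\qquad|[G]_n-G(1)|\le2^{-n}M\quad(n\ge0).
\end{equation}
For $w\in A_a$ and $x\in\R^\Omega$ define
$$
h(\tau)=\frac1{\tilde u_a(w)}\sum_{j=0}^J\tau^{2^j}P_{a,j}x(w)-\tau,\qquad
p_{a,w}(x)=\log\tilde u_a(w)+[\log(1+h)]_\ell .
$$
Since $h(0)=0$ and $h$ is affine in $x$, the function $p_{a,w}$ is a real polynomial. Our estimator of $\log u_a(w)$ is
$$\hat U_a(w)=p_{a,w}^\sharp(y'').$$
The next proposition is the key estimate of the paper. It says that the total error, bias included, is no larger than that of white noise of intensity $\eps_a$.

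\begin{proposition}\label{prop:log}
For $K$ large and all $\Psi_a\in L^2(A_a)$,
$$\E\Big|\sum_{a\in\Lambda}\int_{A_a}\Psi_a\,(\hat U_a-\log u_a)\Big|^2\le C\sum_{a\in\Lambda}\eps_a^2\|\Psi_a\|_2^2.$$
\end{proposition}

\begin{proof}
\emph{a) The bias.} Let $x=S$ and $|\tau|\le2$. The event $\mathcal A$, Lemma \ref{lem:blocks} and \eqref{eq:annulus} give
$$|h(\tau)|\le(2\eta+\eta)/\beta\le\tfrac12.$$
Also $\tilde u_a(1+h(1))=\sum_{j\le J}P_{a,j}S$. By \eqref{eq:cauchy} and Lemma \ref{lem:blocks},
$$|p_{a,w}(S)-\log u_a(w)|\le2^{-\ell}+16^{-2^J}\le e^{-2L}\le\eps_-/N.$$
By Cauchy--Schwarz, the squared bias obeys the claimed bound. It remains to estimate the variance of $p^\sharp(y'')$, where $p=\sum_ap_a$ and $p_a=\int\Psi_a(w)p_{a,w}\,dw$.

\emph{b) The derivatives.} For $\mathbf j\in\{0,\dots,J\}^k$ put $\|\mathbf j\|=\sum_i2^{j_i}$. Differentiating the logarithm $k$ times gives
\begin{equation}\label{eq:deriv}
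\partial_{\omega_1}\cdots\partial_{\omega_k}p_a(S)=G_{a,k}(\omega_1-a,\dots,\omega_k-a)\prod_{i=1}^k\frac{s^2}{\alpha_a}g(\omega_i-a)1_{\Omega_a}(\omega_i),
\end{equation}
where
\begin{align*}
G_{a,k}(z_1,\dots,z_k)&=\sum_{\mathbf j}\int_{A_a}\Psi_a(w)c_{\mathbf j}(w)\prod_{i=1}^k\kappa_{j_i}(z_i-w)\,dw,\\
c_{\mathbf j}&=(-1)^{k-1}(k-1)!\ \tilde u_a^{-k}\,\big[(1+h)^{-k}\big]_{\ell-\|\mathbf j\|}.
\end{align*}
Thus $c_{\mathbf j}=0$ if $\|\mathbf j\|>\ell$, and $|c_{\mathbf j}|\le2(k-1)!(2/\beta)^k$ by \eqref{eq:cauchy}. We claim that
\begin{equation}\label{eq:Gk}
\|G_{a,k}\|^2_{L^2(\R^{2k})}\le k!\,C^k\ell^{k-1}\|\Psi_a\|_2^2.
\end{equation}
The Fourier transform of $G_{a,k}$ is
\begin{equation}\label{eq:FG}
\sum_{\mathbf j}\ft(\Psi_ac_{\mathbf j})(\xi_1+\dots+\xi_k)\prod_{i=1}^k1_{B_{j_i}}(\xi_i),
\end{equation}
and the summands are supported on disjoint sets.

Let $k=1$. Since $\ell-2^j\ge2^J$, \eqref{eq:cauchy} shows that every $c_j$ differs by at most $C2^{-2^J}$ from the single bounded function $1/(\tilde u_a(1+h(1)))$. By Plancherel's theorem,
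$$\|G_{a,1}\|_2^2\le C\big(1+(J+1)4^{-2^J}\big)\|\Psi_a\|_2^2\le C\|\Psi_a\|_2^2.$$

Let $k\ge2$. In the square of each summand of \eqref{eq:FG}, integrate first over a variable $\xi_i$ with the largest index $j_i$. As $|B_j|\le\pi n_02^j$, we obtain
\begin{equation}\label{eq:Gk2}
\|G_{a,k}\|_2^2\le C^k((k-1)!)^2\|\Psi_a\|_2^2\sum_{\|\mathbf j\|\le\ell}\frac{\prod_i2^{j_i}}{\max_i2^{j_i}}.
\end{equation}
Comparison with an integral gives $\sum_{j\ge0}2^je^{-\lambda2^j}\le2/\lambda$ for $\lambda>0$. Hence, for every $t>0$,
$$\sum_{\|\mathbf j\|\le t}\prod_i2^{j_i}\le e^k\Big(\sum_{j\ge0}2^je^{-k2^j/t}\Big)^k\le\Big(\frac{2et}k\Big)^k.$$
If $t/2<\|\mathbf j\|\le t$, then $\max_i2^{j_i}\ge t/(2k)$. Summing over $t=\ell,\ell/2,\ell/4,\dots$, and using $k\ge2$, we bound the sum in \eqref{eq:Gk2} by $4k(2e/k)^k\ell^{k-1}$. Since $(k-1)!\le k^k$, this proves \eqref{eq:Gk}.

\emph{c) The variance.} By \eqref{eq:v}, $s\sqrt{v_\omega}\,g(\omega-a)/\alpha_a\le C\eps_ae^{-|\omega-a|^2}$. We insert this into \eqref{eq:deriv} and apply Cauchy--Schwarz in $a$, using that $\sum_ae^{-2|\omega_1-a|^2}\le C$. This gives
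$$v_{\omega_1}\cdots v_{\omega_k}|\partial_{\omega_1}\cdots\partial_{\omega_k}p(S)|^2\le s^{2k}\sum_a(C\eps_a^2)^k|G_{a,k}(\omega_1-a,\dots,\omega_k-a)|^2.$$
The spectrum of $G_{a,k}$ lies in $[-\frac1{2s},\frac1{2s}]^{2k}$. By the sampling theorem, $s^{2k}$ times the sum of $|G_{a,k}|^2$ over any translate of $s\Z^{2k}$ equals $\|G_{a,k}\|_2^2$. Lemma \ref{lem:wick} and \eqref{eq:Gk} now yield
$$\Var p^\sharp(y'')\le\sum_a\|\Psi_a\|_2^2\sum_{k\ge1}(C\eps_a^2)^k\ell^{k-1}.$$
By \eqref{eq:noise}, $C\eps_a^2\ell\le12C/K\le\frac12$ for large $K$. The inner sum is then at most $2C\eps_a^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

By Lemmas \ref{lem:sync} and \ref{lem:pilot}, it suffices to define Step 2 and to verify (A1)--(A3) on the event $\mathcal A$.

\emph{a) The logarithm on a circle.} Fix $a$, and write $w_t=\rho_ae^{it}$ for $0\le t\le2\pi$. Let $\phi_a$ be an argument of $F_a(w_0)$. Let $\Phi_a(t)$ be the continuous logarithm of $e^{-i\phi_a}F_a(w_t)$ that is real at $t=0$. By \eqref{eq:annulus}, the function $\log|F_a|=\frac12(\log u_a+2\pi|w|^2)$ is harmonic on $A_a$. The Cauchy--Riemann equations give $\frac d{dt}\Im\Phi_a(t)=w_t\cdot\nabla\log|F_a|(w_t)$, with the scalar product of $\R^2$.

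Let $\chi$ be a fixed smooth radial bump function, rescaled to have integral one and support in $|w|\le c_0\beta/2$. Convolution with $\chi$ reproduces $\log|F_a|$ near the circle. Therefore
\begin{equation}\label{eq:Phi}
\Phi_a(t)=\int_{A_a}\psi_{a,t}(w)\big(\log u_a(w)+2\pi|w|^2\big)\,dw,
\end{equation}
where
$$\psi_{a,t}(w)=\frac12\chi(w_t-w)+\frac i2\int_0^tw_{t'}\cdot\nabla\chi(w_{t'}-w)\,dt'.$$
The $L^1$ and $L^2$ norms of $\psi_{a,t}$ are at most $C_1=O(\beta^{-3})$. We now fix $\eta=\beta/(6+6C_1)$. Define $\tilde\Phi_a$ and $\hat\Phi_a$ by replacing $\log u_a$ in \eqref{eq:Phi} with $\log\tilde u_a$ and $\hat U_a$, respectively. By \eqref{eq:annulus} and Proposition \ref{prop:log},
\begin{equation}\label{eq:Phierr}
|\tilde\Phi_a(t)-\Phi_a(t)|\le2C_1\eta/\beta<\pi/8,\qquad\E|\hat\Phi_a(t)-\Phi_a(t)|^2\le C\eps_a^2.
\end{equation}

\emph{b) Local estimates.} By \eqref{eq:growth}, $\Re\Phi_a\le6$. For $w\in Q_0$ put
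$$\hat F_a(w)=\frac1{2\pi}\int_0^{2\pi}\exp\big(\min\{\Re\hat\Phi_a(t),6\}+i\Im\hat\Phi_a(t)\big)\frac{w_t}{w_t-w}\,dt.$$
With $\Phi_a$ in place of $\hat\Phi_a$, this is Cauchy's formula for $e^{-i\phi_a}F_a(w)$. The exponential is Lipschitz on $\{\Re z\le6\}$, and $|w_t-w|\ge1-2^{-1/2}$. So \eqref{eq:Phierr} implies (A2).

\emph{c) Relative phases.} Let $\ee=(a,b)$ be an edge. The circles of radii $\rho_a,\rho_b\in[1,\frac32]$ about $a$ and $b$ intersect. Choose an intersection point $z=a+\rho_ae^{it}=b+\rho_be^{it'}$. Comparing the two expressions \eqref{eq:Fa} for $\G f(z)\neq0$ shows that
$$\theta_\ee:=\Im\Phi_a(t)-\Im\Phi_b(t')+\pi\Im\big((\bar a-\bar b)z\big)\equiv\phi_b-\phi_a\pmod{2\pi}.$$
Define $\tilde\theta_\ee$ and $\hat\theta_\ee$ by the same formula, using $\tilde\Phi$ and $\hat\Phi$. Then (A1) follows from \eqref{eq:Phierr}. Finally,
$$\sum_\ee I_\ee(\hat\theta_\ee-\theta_\ee)=\sum_a\int_{A_a}\Psi_a\,(\hat U_a-\log u_a),$$
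where $\Psi_a$ is a sum of terms $\pm I_\ee\Im\psi_{a,t}$, one for each edge at $a$. For these edges $\eps_a^2\le Cr_\ee$. Hence $\sum_a\eps_a^2\|\Psi_a\|_2^2\le C\sum_\ee r_\ee I_\ee^2$, and Proposition \ref{prop:log} gives (A3). \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We multiply $\G f_0$ by a slowly varying phase and project back onto the range of $\G$. Changing phases on parts of the plane is the usual source of instability in this problem \cite{ADGY,FG}. The comparison of a random phase field with its shift follows the Mermin--Wagner argument; see \cite{MW,AMMSS}.

\emph{a) Deformations.} We view functions on $\Z^2$ as step functions on the cells. For $Z:\Z^2\to\C$ with $|\Re Z|\le\frac14$, put $f_Z=\G^*(e^Z\G f_0)$ and $V_Z=\G f_Z$. The kernel of $\G\G^*$ has modulus $e^{-\pi|z-w|^2/2}$, and $\int e^{|w|-\pi|w|^2/2}dw<6$. Hence $|V_Z|\le m$. Identifying edges with their midpoints, define
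$$\osc_a(h)^2=\sum_\ee e^{-|\ee-a|^2}|dh(\ee)|^2.$$
The envelope property gives
\begin{equation}\label{eq:oscsum}
\sum_{a\in\Z^2}\eps_a^{-2}\osc_a(h)^2\le C\mathcal E_\infty(h).
\end{equation}
Summing along a monotone lattice path gives $|h_b-h_a|\le2|a-b|e^{|a-b|^2/2}\osc_a(h)$. Let $Z$ and $Z'=Z+h$ both be as above. For $z\in Q_a$ it follows that
\begin{equation}\label{eq:deform}
\begin{split}
|V_{Z'}(z)-e^{h_a}V_Z(z)|&\le C\int|h(w)-h_a|\,m(w)e^{-\pi|z-w|^2/2}dw\\
&\le Cm(a)\osc_a(h).
\end{split}
\end{equation}

Let $P_Z$ be the law of the data for $f_Z$. The Hellinger affinity of $P_Z$ and $P_{Z'}$ is $e^{-X}$, where
$$X=\sum_\omega\frac{(|V_Z(\omega)|^2-|V_{Z'}(\omega)|^2)^2}{8\sigma^2}\quad\text{or}\quad X=\sum_\omega\frac{(|V_Z(\omega)|-|V_{Z'}(\omega)|)^2}{2\sigma^2}$$
in model (G) or (P), respectively. The total variation distance satisfies $\TV^2\le2X$, and each cell contains at most $4s^{-2}$ samples. By \eqref{eq:oscsum} and \eqref{eq:deform},
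\begin{equation}\label{eq:TV}
\TV(P_Z,P_{Z'})^2\le C\mathcal E_\infty(h)+C\sum_{a\in\Z^2}\eps_a^{-2}|\Re h_a|^2 .
\end{equation}

\emph{b) The random signal.} We choose large constants $M,C_*$ and then a small constant $\mu$, all depending only on $\gamma$. Consider the Hilbert space of real functions on $\Z^2$ that vanish at the origin, with squared norm $\mathcal E_\infty$. For distinct $a,b\in\Lambda$ it contains a function $u^{ab}$ with $u^{ab}_b-u^{ab}_a=1$ and $\mathcal E_\infty(u^{ab})=1/R_\infty(a,b)$. Let $\Theta$ be a standard Gaussian vector in the finite-dimensional span of these functions. Let $\zeta_a$ be independent uniform signs, and put
$$Z=i\mu\Theta+\mu\sum_{a\in\Lambda}\zeta_a\eps_a1_{\{|\cdot-a|\le M\}}.$$
Since $\eps_+^2\le1/\log2$, we have $|\Re Z|\le CM^2\mu\le\frac14$.

Each $d\Theta(\ee)$ has variance at most $r_\ee$, so $\E\osc_a(\Theta)^2\le C\eps_a^2$. The Gaussian tail bound for Hilbert seminorms then gives, for $a\in\Lambda$,
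$$\Prob(\mu\osc_a(\Theta)>\lambda)\le2e^{-c\lambda^2/(\mu^2\eps_a^2)}\le2N^{-c\lambda^2/\mu^2}.$$
Apply \eqref{eq:deform} to the pair $0,Z$ and take a union bound. For small $\mu$, the event
$$\mathcal B=\big\{\,\big||V_Z|-|\G f_0|\big|\le\gamma m(a)\text{ on }Q_a\text{ for all }a\in\Lambda\big\}$$
has probability at least $\frac9{10}$. On $\mathcal B$ we have $f_Z\in\mathcal C$. We let $f$ be $f_Z$ conditioned on $\mathcal B$.

\emph{c) Indistinguishable pairs.} Fix distinct $a,b\in\Lambda$ with $\eps_a\ge\eps_b$, and abbreviate $R_\infty=R_\infty(a,b)$. We construct a bijection $Z\mapsto Z'$ of the parameters $(\Theta,\zeta)$ and a number $\delta\ge c\min\{1,\sqrt{R_\infty}\}$ such that
\begin{enumerate}
\item[(i)] the bijection changes the law of $(\Theta,\zeta)$ by at most $\frac1{20}$ in total variation, and $\TV(P_Z,P_{Z'})\le\frac1{20}$;
\item[(ii)] $d_{ab}(V_Z,V_{Z'})\ge2\delta$ on $\mathcal B$.
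\end{enumerate}

Suppose first that $R_\infty\ge C_*\eps_a^2$. Let $t=\frac\mu{20}\min\{1,\sqrt{R_\infty}\}$ and $Z'=Z+itu^{ab}$. This shifts $\Theta$ by a vector of norm at most $\frac1{20}$, and the right hand side of \eqref{eq:TV} is at most $C\mu^2$. So (i) holds. By \eqref{eq:oscsum}, both $\osc_a(u^{ab})$ and $\osc_b(u^{ab})$ are at most $C/\sqrt{C_*}$. On $\mathcal B$, inequality \eqref{eq:deform} gives
$$d_{ab}(V_Z,V_{Z'})\ge\frac\gamma{\sqrt2}|e^{it}-1|-\frac{Ct}{\sqrt{C_*}}\ge\frac{\gamma t}4$$
for large $C_*$, which is (ii).

If $R_\infty<C_*\eps_a^2$, we flip the sign $\zeta_a$. This preserves the law of the parameters, and $h=\pm2\mu\eps_a1_{\{|\cdot-a|\le M\}}$. The right hand side of \eqref{eq:TV} is at most $C_M\mu^2$, so (i) holds. Also $\osc_a(h)\le C\mu\eps_ae^{-M}$. Comparing moduli on $Q_a$ by \eqref{eq:deform}, we find on $\mathcal B$ that
$$d_{ab}(V_Z,V_{Z'})\ge\gamma|e^{h_a}-1|-C\mu\eps_ae^{-M}\ge\gamma\mu\eps_a$$
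for large $M$ and small $\mu$. This is (ii).

\emph{d) Conclusion.} Let $q$ be the probability that $d_{ab}(H,V_Z)<\delta$, when $Z$ is unconditioned and the data have law $P_Z$. By (i), the event $d_{ab}(H,V_{Z'})<\delta$ has probability at least $q-\frac1{10}$ under the same law. By (ii), the two events are disjoint on $\mathcal B$. Thus $2q-\frac1{10}\le\frac{11}{10}$, that is, $q\le\frac35$. With probability at least $\frac3{10}$, therefore, $\mathcal B$ occurs and $d_{ab}(H,V_Z)\ge\delta$. This proves \eqref{eq:low1}. The law of $f$ does not depend on $a,b$, and $\sum_{a\ne b}\alpha_a\alpha_bd_{ab}^2\le2|\alpha|\,d^2$. So \eqref{eq:low2} follows.

It remains to construct $f_0$ when $m\in L^2$. Take $f_0=c_1\sum_{b\in2\Z^2}m(b)\pi(b)\varphi$. For a small absolute $c_1$ we have $|\G f_0|\le m/10$. Since $\sum_{b\in2\Z^2\setminus\{0\}}e^{|b|-\pi|b|^2/2}<\frac12$, also $|\G f_0|\ge c_1m/2$ on $2\Z^2$. Thus each associated $F_a$ obeys the growth bound in \eqref{eq:growth}, and $\max_{|w|\le2}|F_a|$ is bounded below by an absolute constant. By Montel's theorem, the entire functions with these two properties form a compact family, which does not contain $0$. Their $L^2(Q_0)$ norms are therefore bounded below, and this defines $\gamma_0$. \qed

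\begin{remark}[Adversarial noise]\label{rem:adv}
In the setting of Theorem \ref{thm:rect}, take $Z_a=i\pi\Re(a)/T$. By \eqref{eq:deform}, for large $T$ we have $f_0,f_Z\in\mathcal C$ and
$$\|\spect f_Z-\spect f_0\|_{L^\infty(\C)}\le C/T,\qquad d(\G f_Z,\G f_0)^2\ge cN.$$
Worst-case errors of size $C/T$ thus prevent recovery from any number of samples.
\end{remark}

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}

Here $\eps_a=\eps=\sigma s$ for all $a$. Let $\|\cdot\|_{(r)}$ be the supremum norm of holomorphic functions on the bidisk of radius $r$. The unknowns are the rank-one kernels
$$X_a(z,w)=F_a(z)F_a^\dagger(w),\qquad\text{for which}\quad X_a(z,\bar z)=\spect f(a+z)e^{\pi|z|^2}.$$
In this section $\beta$ and then $\eta$ are new small constants, depending only on $\gamma$. We again verify the hypotheses of Lemma \ref{lem:sync}.

\emph{a) Extension.} Let $\Xi_a=(s\Z^2-a)\cap Q_0$. Given $\eta$, for all sufficiently small $s$ there are polynomials $k_z$ in two variables, with degrees and coefficients bounded in terms of $\eta$ only, such that
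\begin{equation}\label{eq:ext}
\mathcal I_aY=s^2\sum_{z\in\Xi_a}Y(z,\bar z)\,k_z\qquad\text{satisfies}\qquad\|Y-\mathcal I_aY\|_{(2)}\le\eta\|Y\|_{(3)}.
\end{equation}
Indeed, first replace $Y$ by a Taylor polynomial of large fixed degree. Its coefficients are the values at $0$ of $\partial^j\bar\partial^kY(z,\bar z)/(j!\,k!)$. Next replace these values by averages against a narrow smooth bump function supported in $Q_0$, and move the derivatives onto the bump function. Finally replace the integrals by Riemann sums over $\Xi_a$. By Cauchy's estimates, each of the three errors can in turn be made at most $\frac\eta3\|Y\|_{(3)}$.

For a data vector $x\in\C^\Omega$, we define $\mathcal I_ax$ by inserting $x_{a+z}e^{\pi|z|^2}$ in place of $Y(z,\bar z)$. Thus $\mathcal I_aS=\mathcal I_aX_a$. We take $\eta$ so small that $\|X_a-\mathcal I_aS\|_{(2)}\le\beta$, which is possible by \eqref{eq:growth}. The polynomial $\mathcal I_a(y'-S)$ has bounded degree and centered Gaussian coefficients of variance at most $C\eps^2$. Outside an event of probability
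\begin{equation}\label{eq:exc}
C|\Lambda^+|e^{-c/\eps^2}\le CN(2KL+1)^2e^{-cKL}\le\eps^2,
\end{equation}
the polynomials $\tilde X_a=\mathcal I_ay'$ therefore satisfy $\|\tilde X_a-X_a\|_{(2)}\le2\beta$ for all $a\in\Lambda^+$. We condition on such a $y'$. Let $p_a\in\overline{Q_0}$ maximize $|\tilde X_a(p,\bar p)|$. Then $|F_a(p_a)|^2\ge\gamma^2-4\beta\ge\gamma^2/2$.

\emph{b) Completion.} By \eqref{eq:Fa}, $F_a(z)=E_{ab}(z)F_b(z+a-b)$ with a known factor of modulus $|E_{ab}(z)|=e^{\pi(|z|^2-|z+a-b|^2)/2}$. For neighbors $a,b$ and for $z\in Q_0$,
\begin{equation}\label{eq:quot}
\frac{F_b(p_b)}{F_a(p_a)}=\frac{X_a(p_b+b-a,\bar p_a)}{E_{ab}(p_b+b-a)\,X_a(p_a,\bar p_a)},\qquad
\frac{F_b(z)}{F_b(p_b)}=\frac{X_b(z,\bar p_b)}{X_b(p_b,\bar p_b)}.
\end{equation}
All arguments here have modulus less than $2$. For $|z|=4$, follow a fixed monotone lattice path from $a$ to the cell containing $a+z$. This writes $F_a(z)/F_a(p_a)$ as a known bounded factor times a bounded number of quotients \eqref{eq:quot}. Exchanging the roles of the two variables gives the same for $F_a^\dagger(w)/F_a^\dagger(\bar p_a)$. Multiply these two expressions and $X_a(p_a,\bar p_a)$, and take the Cauchy integral over $|z|=|w|=4$. We obtain a formula
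$$X_a=\mathcal M_a(X)\qquad\text{on the bidisk of radius }3,$$
which involves only the $X_b$ with $|b-a|\le5$, on the bidisk of radius $2$.

The same formula defines $\mathcal M_a(Y)$ for all families $Y$ in the ball
$$\mathcal U=\{Y:\ \max\nolimits_b\|Y_b-X_b\|_{(2)}<4\beta\}.$$
For small $\beta$, the denominators $Y_b(p_b,\bar p_b)$ have modulus at least $\gamma^2/4$, and no value of $Y$ is conjugated. Hence $\mathcal M_a$ is holomorphic on $\mathcal U$, and it is Lipschitz into $\|\cdot\|_{(3)}$ with a constant $C_0$ that depends on $\gamma$ but not on $\eta$. We require $\eta C_0\le\frac12$.

For $\ee=(a,b)$, let $q_\ee(Y)$ be the first quotient in \eqref{eq:quot}, formed with $Y$. We take $\beta$ so small that $|q_\ee(Y)/q_\ee(X)-1|\le\frac14$ on $\mathcal U$. Let $\tilde\theta_\ee$ be an argument of $q_\ee(\tilde X)$, and use the branch of $\log q_\ee$ whose imaginary part is closest to $\tilde\theta_\ee$. It is holomorphic and Lipschitz on $\mathcal U$. With $\phi_a=\arg F_a(p_a)$ and $\theta_\ee=\Im\log q_\ee(X)$, condition (A1) holds.

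\emph{c) Iteration with imaginary noise.} Put $x=y''+i\sqrt2\sigma\xi'$, with a new independent standard Gaussian vector $\xi'$. With $\ell=\lceil3L\rceil$, compute
$$Y^0_a=\mathcal I_ax,\qquad Y_a^{t+1}=\mathcal I_ax+(1-\mathcal I_a)\mathcal M_a(Y^t)\quad(0\le t<\ell).$$
Each iteration uses up a margin of width $5$, so $Y^\ell_a$ is available for $a\in\Lambda$ if $K$ is large. Step 2 returns
$$\hat\theta_\ee=\Im\log q_\ee(Y^\ell),\qquad\hat F_a=Y_a^\ell(\cdot,\bar p_a)\big/\sqrt{Y_a^\ell(p_a,\bar p_a)},$$
with the principal square root. For the analysis let $n_a=\mathcal I_a(x-S)$. Then
\begin{equation}\label{eq:iter}
Y_a^{t+1}-X_a=n_a+(1-\mathcal I_a)\big(\mathcal M_a(Y^t)-\mathcal M_a(X)\big).
\end{equation}
Suppose that $\max_b\|n_b\|_{(2)}<2\beta$. By \eqref{eq:ext} and induction, $Y^t=Y^t(n)$ stays in $\mathcal U$ and is holomorphic in $n$. Moreover, with $n^*_{a,t}=\max_{|b-a|\le5t}\|n_b\|_{(2)}$,
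\begin{equation}\label{eq:contr}
\|Y_a^{t+1}-Y_a^t\|_{(2)}\le8\beta2^{-t},\qquad
\|Y^\ell_a-X_a\|_{(2)}\le\beta2^{-\ell}+\sum_{t=0}^\ell2^{-t}n^*_{a,t}.
\end{equation}

\emph{d) Bias and variance.} The $n_a$ are independent, because the cells are disjoint. Their laws are invariant under multiplication by unimodular constants, because $x-S$ is a circular complex Gaussian vector. For the analysis we replace $n_a$ by $0$ whenever $\|n_a\|_{(2)}>\beta$. This preserves both properties. As in \eqref{eq:exc}, it changes the output with probability at most $\eps^2$, which Lemma \ref{lem:sync} permits. We have $\E(n^*_{a,t})^2\le C(t+1)^2\eps^2$ and $2^{-\ell}\le\eps/N$. So \eqref{eq:contr} gives (A2).

For $\ee=(a,b)$ put
$$\Theta_\ee^t(n)=\log q_\ee(Y^t(n))-\log q_\ee(Y^t(0)),\qquad\Delta_\ee^t=\Theta_\ee^t-\Theta_\ee^{t-1},\qquad\Theta_\ee^{-1}=0.$$
The function $\Delta^t_\ee$ is holomorphic and vanishes at $n=0$. Rotation invariance and the mean value property give
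$$\E\,\Delta_\ee^t(n)=\E\,\frac1{2\pi}\int_0^{2\pi}\Delta^t_\ee(e^{i\vartheta}n)\,d\vartheta=0.$$
By \eqref{eq:contr}, $|\Delta^t_\ee|\le C2^{-t}$ whenever $\max_v\|n_v\|_{(2)}<2\beta$, and $\Delta^t_\ee$ depends only on the $n_v$ with $|v-a|\le5t$. The Schwarz lemma on complex lines through $0$ therefore gives $|\Delta_\ee^t|\le C2^{-t}n^*_{a,t}$. For fixed $t$, each $\Delta^t_\ee$ is independent of all but $C(t+1)^2$ of the others. Hence
$$\Big(\E\Big|\sum_\ee I_\ee\Theta^\ell_\ee\Big|^2\Big)^{1/2}\le\sum_{t=0}^\ell C2^{-t}(t+1)^2\,\eps\|I\|_{\ell^2}\le C\eps\|I\|_{\ell^2}.$$
Finally, \eqref{eq:contr} with $n=0$ shows that $|\hat\theta_\ee-\theta_\ee-\Im\Theta^\ell_\ee|\le C2^{-\ell}\le C\eps/N$. As there are at most $2N$ edges, (A3) follows, and Lemma \ref{lem:sync} completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{AMMSS} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly, N. Srivastava, \emph{Group synchronization on grids}, arXiv:1706.08561.
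\bibitem{ABSW} R. Alaifari, F. Bartolucci, S. Steinerberger, M. Wellershoff, \emph{On the connection between uniqueness from samples and stability in Gabor phase retrieval}, arXiv:2205.07013.
\bibitem{ADGY} R. Alaifari, I. Daubechies, P. Grohs, R. Yin, \emph{Stable phase retrieval in infinite dimensions}, arXiv:1609.00034.
\bibitem{APTW} R. Alaifari, B. Pineau, M. A. Taylor, M. Wellershoff, \emph{Cheeger's constant for the Gabor transform and ripples}, arXiv:2512.18058.
\bibitem{AW} R. Alaifari, M. Wellershoff, \emph{Phase retrieval from sampled Gabor transform magnitudes: counterexamples}, J. Fourier Anal. Appl. 28 (2022).
\bibitem{BH} P. Barooah, J. P. Hespanha, \emph{Estimation on graphs from relative measurements}, IEEE Control Syst. Mag. 27 (2007).
\bibitem{BDPTR} S. Bertolini, J. de Dios Pont, B. Pineau, M. A. Taylor, J. P. G. Ramos, \emph{$L^2$-stability for STFT phase retrieval}, arXiv:2605.20527.
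\bibitem{CL} T. T. Cai, M. G. Low, \emph{Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional}, Ann. Statist. 39 (2011).
\bibitem{DGLT} J. de Dios Pont, J. Greilhuber, L. Liehr, M. A. Taylor, \emph{Phase retrieval from a uniformly discrete point set}, arXiv:2609.28341.
\bibitem{Fr} D. L. Fried, \emph{Least-square fitting a wave-front distortion estimate to an array of phase-difference measurements}, J. Opt. Soc. Am. 67 (1977).
\bibitem{FG} H. F\"uhr, M. Getter, \emph{Cheeger bounds for stable phase retrieval in reproducing kernel Hilbert spaces}, arXiv:2512.24169.
\bibitem{Gr} K. Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}, Birkh\"auser, 2001.
\bibitem{GL} P. Grohs, L. Liehr, \emph{Stable Gabor phase retrieval in Gaussian shift-invariant spaces via biorthogonality}, arXiv:2109.02494.
\bibitem{GR1} P. Grohs, M. Rathmair, \emph{Stable Gabor phase retrieval and spectral clustering}, arXiv:1706.04374.
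\bibitem{GR2} P. Grohs, M. Rathmair, \emph{$L^2$-stability analysis for Gabor phase retrieval}, arXiv:2108.06154.
\bibitem{HLN} G. Huang, S. Li, D. Needell, \emph{Stable phase retrieval: optimal rates in Poisson and heavy-tailed models}, arXiv:2510.00551.
\bibitem{IPSV} M. Iwen, M. Perlmutter, N. Sissouno, A. Viswanathan, \emph{Phase retrieval for $L^2([-\pi,\pi])$ via the provably accurate and noise robust numerical inversion of spectrogram measurements}, arXiv:2106.02517.
\bibitem{JR} P. Jaming, M. Rathmair, \emph{Gabor phase retrieval via semidefinite programming}, arXiv:2310.11214.
\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny, \emph{On estimation of the $L_r$ norm of a regression function}, Probab. Theory Related Fields 113 (1999).
\bibitem{Le} B. Ya. Levin, \emph{Distribution of Zeros of Entire Functions}, revised ed., Amer. Math. Soc., 1980.
\bibitem{MW} N. D. Mermin, H. Wagner, \emph{Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models}, Phys. Rev. Lett. 17 (1966).
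\bibitem{PMVI} M. Perlmutter, S. Merhi, A. Viswanathan, M. Iwen, \emph{Inverting spectrogram measurements via aliased Wigner distribution deconvolution and angular synchronization}, arXiv:1907.10773.
\bibitem{PBS} Z. Pr\r{u}\v{s}a, P. Balazs, P. L. S\o ndergaard, \emph{A noniterative method for reconstruction of phase from STFT magnitude}, IEEE/ACM Trans. Audio Speech Lang. Process. 25 (2017).
\bibitem{St} L. A. Stefanski, \emph{Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models}, Comm. Statist. Theory Methods 18 (1989).
\end{thebibliography}

\end{document}
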